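# Minimax prediction in the function-on-function linear model under general patterns of partial observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in a function-on-function linear model whose covariate and response are measured with noise at finitely many points of subject-specific windows, chosen independently of the curves. The slope is square integrable, and the curves satisfy fourth moment and polynomial approximation conditions. We bound the mean square prediction error for every configuration of windows. When the windows are unions of cells of a fixed partition, we prove a matching lower bound, with no logarithmic loss. The minimax rate then depends on the windows only through two counts per cell: a number of pairwise observations and a number of complete covariates. With random measurement points and a positive proportion of complete subjects, the error is $o(n^{-1/4})$ even with two points per curve. The bound previously available for this model is always of larger order than $n^{-1/4}$.

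**Keywords.** Functional linear model, Partially observed functional data, Missing patterns, Minimax rate, Discrete observations.

## 1 Introduction

The linear model with a functional response is well understood when whole curves are recorded (Crambes and Mas, 2013; Lian, 2015; Imaizumi and Kato, 2018). For curves measured with noise at random points of the whole domain, Yan and Yao (2026a) obtained minimax prediction rates over tensor product classes of slopes. See also Yan and Yao (2026b) for a real response.

When parts of the curves are missing, much of the literature concerns covariance estimation and curve reconstruction (Kraus, 2015; Descary and Panaretos, 2019; Kneip and Liebl, 2020). The closest work to ours is Crambes et al. (2023). They reconstruct both curves and then apply principal components regression. With $p\sim n^{\eta_1}$ points per covariate, $q\sim n^{\zeta_1}$ points per response and $\eta_1,\zeta_1\le 1/2$, their Theorem 3.1 bounds the prediction error by
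$$\mathcal O\Big(n^{-\eta_1(a_O-1)/(2(a_O+2))}+n^{\eta_1/(a_O+2)-1-\zeta_1(b_O-1)/(b_O+2)}\Big),\tag{1.1}$$
where $a_O,b_O>1$ are eigenvalue decay exponents. The first term is always of larger order than $n^{-1/4}$. No lower bound is given, and the underlying reconstruction theory needs curves observed on the whole domain. Optimality results for blockwise missing data exist for vector covariates (Cheng et al., 2023; Risebrow and Berrett, 2026). To our knowledge, there is no counterpart for discretely observed function-on-function regression.

Our aim is to replace (1.1) by the optimal rate, and to determine how that rate depends on the windows. Under the moment and approximation conditions of Section 3.3, we obtain an upper bound for all $n$, $p\ge2$, $q\ge1$ and all windows. It is optimal when the windows are unions of cells of a fixed partition, and also when a positive proportion of the subjects is complete. For example, suppose that the curves are densely measured and that every pair of cells is seen by a positive proportion of the subjects. If $N$ subjects are complete and every other covariate misses a cell, the rate is
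$$\min\big\{n^{-1/2},\,(nN^{a-1})^{-1/(a+1)}\big\},$$
where $a>1$ measures the regularity of the covariate.

Several ingredients are borrowed.

- Products of distinct measurements remove the noise bias, as in Yao et al. (2005).
- Unbiased gradients built from incomplete covariates appear in Cesa-Bianchi et al. (2011), Hazan and Koren (2012) and Sportisse et al. (2020).
- The averaging of the iterates is that of Lacoste-Julien et al. (2012).
- Medians of means are controlled through Vapnik–Chervonenkis theory, as in Depersin (2020).

The new steps are an oblique projection, which decides in which directions the complete curves are used, and a lower bound adapted to the given windows.

Section 2 describes the model and the data. Section 3 gives the estimator and its error bound. Section 4 deals with optimality. The proofs are collected in Section 5.

## 2 The centered model and the observations

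### 2.1 Model and prediction error

Let $\mathscr T=\mathscr S=(0,1]$. The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair of centered measurable processes satisfying
$$Y(s)=(\Theta X)(s)+\epsilon(s),\qquad (\Theta X)(s)=\int_{\mathscr T}X(t)\theta(t,s)\,dt .$$
Here $\theta(\cdot,s)\in\mathbb L^2(\mathscr T)$ for every $s$, and $\epsilon$ is centered and independent of $X$. We write $\Gamma$ for the covariance operator of $X$. The symbol $\|\cdot\|$ denotes the $\mathbb L^2$, Euclidean or Hilbert–Schmidt norm. An estimator $\widetilde\Theta$ is a bounded linear operator computed from the data, and its prediction error is
$$\mathcal R(\widetilde\Theta)=\mathbb E\big\|\widetilde\Theta X_{new}-\Theta X_{new}\big\|^2,$$
where $X_{new}$ is an independent copy of $X$.

We fix real numbers $a>1$, $b\ge1$, $L\ge3$, $\ell\in(0,1]$, and integers $M\ge1$, $\nu\ge0$ with $2(\nu+1)\ge\max(a,b)$. Unless stated otherwise, constants depend only on these six numbers.

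For $K\in\mathcal K=\{M2^j:j\ge0\}$, let $E_K$ be the space of functions that are polynomials of degree at most $\nu$ on each interval $((k-1)/K,k/K]$. Let $P_K$ be the orthogonal projection on $E_K$, and $\pi_K(\cdot,\cdot)$ its kernel. We set $E_0=\{0\}$ and $P_0=0$.

### 2.2 Windows and measurement points

Subject $i$ has windows $O_i^{[X]}\subset\mathscr T$ and $O_i^{[Y]}\subset\mathscr S$. Each is either empty or a finite union of intervals of total length at least $\ell$. The windows are known and deterministic. Random windows independent of the curves and of the measurement errors are covered by conditioning. We observe
$$U_{ij}=X_i(t_{ij})+e_{ij},\qquad V_{ij}=Y_i(s_{ij})+e'_{ij},$$
together with the measurement points, under one of two designs.

**(D.1)** There are $p\ge2$ independent uniform points $t_{ij}$ in $O_i^{[X]}$, and $q\ge1$ independent uniform points $s_{ij}$ in $O_i^{[Y]}$. An empty window gives no point.

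**(D.2)** The points are those of the grids $\{j/p\}$ and $\{j/q\}$ that lie in the respective windows, with $p\ge2$ and $q\ge1$.

Each of the two arrays of errors is i.i.d. and centered, with variance at most $L$. Curves, points and errors are mutually independent. Random points are used by Kneip and Liebl (2020), and a common grid by Crambes et al. (2023).

## 3 Partially observed covariate and response: combining complete and incomplete curves

### 3.1 Counts attached to the windows

We cut each of $\mathscr T$ and $\mathscr S$ into the $M$ intervals $((k-1)/M,k/M]$. This gives $M$ *covariate cells* and $M$ *response cells*. The letter $u$ always denotes a covariate cell, and $c$ a cell of either kind. A subject *covers* a cell if the corresponding window contains it.

Let $\mathcal I(u,c)$ be the set of subjects covering both $u$ and $c$, and let $\mathcal I(c)=\bigcap_u\mathcal I(u,c)$. Define
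$$m_c=\min_u|\mathcal I(u,c)|,\qquad N_c=|\mathcal I(c)|\le m_c .$$
Thus $N_c$ counts the subjects that have a complete covariate window and cover $c$.

For $0<\lambda\le1$, put $w_c(\lambda)=1$ for a covariate cell and $w_c(\lambda)=1+\lambda^{-1/b}/q$ for a response cell. Set
$$h_c(\lambda)=\min\Big\{1,\frac{m_c}{N_c}\Big(\lambda+\frac1p\Big)\Big\},\qquad
F(\lambda)=\max_c\frac{w_c(\lambda)}{m_c\lambda^2}\Big\{h_c(\lambda)^{1-1/a}+\frac{\lambda^{-1/a}}{p}\Big\},\tag{3.1}$$
with $h_c=1$ if $N_c=0$, and $F=\infty$ if some $m_c=0$. When $F$ is finite, it is continuous, $\lambda F(\lambda)$ is nonincreasing, and $F(\lambda)\to\infty$ as $\lambda\to0$. Let
$$\lambda_*=\sup\{\lambda\in(0,1]:F(\lambda)\ge1\},\qquad
\rho_n=\begin{cases}\lambda_*&\text{under (D.1)},\\ \max(\lambda_*,p^{-a},q^{-b})&\text{under (D.2)}.\end{cases}\tag{3.2}$$

### 3.2 Estimation of the slope operator

Let $A_0$, and then $A$, be large constants, fixed in Section 5. Put $\lambda=A\rho_n$. If $\lambda>1$, we take $\widehat\Theta=0$.

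Otherwise, let $K$ and $J$ be the smallest elements of $\mathcal K$ with $K\ge A_0\lambda^{-1/a}$ and $J\ge\lambda^{-1/b}$. Put $r_c=0$ if $h_c(\lambda)=1$ or $p<\lambda^{-1/a}$. In the remaining case, $r_c$ is the smallest element of $\mathcal K$ with $r_c\ge h_c(\lambda)^{-1/a}$. Since $h_c(\lambda)\ge\lambda$, we have $r_c\le K$.

We identify $E_K$ and $E_J$ with Euclidean spaces through orthonormal bases. For a vector or a matrix $B$, we write $\|B\|_H^2=\operatorname{tr}(B^\top HB)$.

**Step 1: summaries of each subject.** Under (D.1), let $x_i\in E_K$ be the average of $|O_i^{[X]}|\,U_{ij}\,\pi_K(t_{ij},\cdot)$ over odd $j$, and $x_i'$ the same average over even $j$. Let $y_i\in E_J$ be the average of $|O_i^{[Y]}|\,V_{ij}\,\pi_J(s_{ij},\cdot)$ over all $j$.

Under (D.2), on each covered cell, $x_i$ and $x_i'$ are the least squares fits in $E_K$ to the measurements at the odd and at the even grid points. Likewise, $y_i$ is the least squares fit in $E_J$ to the response measurements.

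A second subscript denotes restriction to a cell. Only covered cells are used.

**Step 2: batches.** Let $G=\lceil\lambda^{-2}\rceil$ if all the $r_c$ vanish, and $G=\lceil\lambda^{-1}\rceil$ otherwise. Classify the subjects by the set of cells they cover. Within each class, put every other subject in a pilot sample, and deal the remaining ones cyclically into $G$ batches.

**Step 3: pilot matrix.** If all the $r_c$ vanish, let $H=\lambda I$. Otherwise, divide the pilot subjects with a complete covariate window into $Q=10^4\dim E_K$ groups of equal size, discarding the remainder. Let $\Sigma_j$ be the average of $x_ix_i'^\top$ in group $j$, and let $\mu(f)$ be the median of $f^\top\Sigma_1f,\dots,f^\top\Sigma_Qf$. Then $H$ is the element of smallest norm in the closed convex set of symmetric matrices satisfying
$$H\succeq\lambda I,\qquad \big|\mu(f)+\lambda\|f\|^2-f^\top Hf\big|\le\tfrac12f^\top Hf\quad\text{for all }f\in E_K.\tag{3.3}$$
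If this set is empty, $H=\lambda I$.

Let $T_c$ be the projection of $E_K$ on $E_{r_c}$ that is orthogonal for the inner product defined by $H^{-1}$.

**Step 4: iterations.** For a $\dim E_K\times\dim E_J$ matrix $B$, let $z_{i,c}(B)=B^\top x'_{i,c}$ if $c$ is a covariate cell, and $z_{i,c}(B)=-y_{i,c}$ if $c$ is a response cell. Write $\operatorname{av}_{k,\mathcal I}$ for the average over the members $i$ of $\mathcal I$ in batch $k$. Define
$$\widehat g_k(B)=\lambda B+\sum_c\Big\{T_c\operatorname{av}_{k,\mathcal I(c)}x_iz_{i,c}(B)^\top+(I-T_c)\sum_u\operatorname{av}_{k,\mathcal I(u,c)}x_{i,u}z_{i,c}(B)^\top\Big\},\tag{3.4}$$
where the first average is omitted if $r_c=0$. Starting from $B_1=0$, let $B_{k+1}$ be the $\|\cdot\|_H$-projection of
$$B_k-\frac{12}{k+1}H^{-1}\widehat g_k(B_k)$$
on the ball $\{\|B\|\le L\}$. Finally,
$$\widehat B=\frac{2}{G(G+1)}\sum_{k=1}^GkB_k,\qquad\widehat\Theta=\widehat B^\top P_K .$$

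The estimator uses $a$, $b$ and $L$, but neither $\Gamma$ nor the error variances. We make no claim about adaptation, or about the computational cost of (3.3).

### 3.3 Assumptions

**(A.1)** $X$ is mean square continuous, $\sup_t\mathbb EX(t)^4\le L$, $\sup_s\mathbb EY(s)^4\le L$, and $\|\theta\|\le L$.

**(A.2)** $\mathbb E\langle X,f-P_Kf\rangle^2\le LK^{-a}\|f\|^2$ for all $f\in\mathbb L^2(\mathscr T)$ and $K\in\mathcal K$.

**(A.3)** $\sup_s\mathbb E|(\Theta X)(s)-(P_J\Theta X)(s)|^2\le LJ^{-b}$ for all $J\in\mathcal K$.

**(A.4)** $\mathbb E\langle X,f\rangle^4\le L(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in\mathbb L^2(\mathscr T)$.

Assumption (A.2) implies that the $k$th eigenvalue of $\Gamma$ is $\mathcal O(k^{-a})$, but it does not follow from this decay alone. Brownian motion satisfies it with $a=2$.

If $X$ and $Y$ have twice continuously differentiable covariances on $[0,1]^2$, then $X$ and $\Theta X$ are Lipschitz in mean square. In that case (A.2) and (A.3) hold with $a=b=2$ and $L$ large enough.

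Assumption (A.4) is the usual kurtosis condition (Cai and Yuan, 2012; Yan and Yao, 2026a). We need no spacing or lower bound for the eigenvalues, no bound on the eigenfunctions, and no smoothness of $\epsilon$.

### 3.4 Convergence results

**Theorem 3.1.** *Under (A.1)–(A.4) and either design, for all $n\ge1$, $p\ge2$, $q\ge1$ and all windows,*
$$\mathcal R(\widehat\Theta)\le C\rho_n .$$
*Under (A.1)–(A.3) alone, the same holds if every $N_c$ is replaced by $0$ in the definitions of $\rho_n$ and $\widehat\Theta$.*

**Corollary 3.2.** *Let $\kappa>0$, and allow the constants to depend on $\kappa$. Consider design (D.1).*

*(i) Under (A.1)–(A.4), if $N_c\ge\kappa n$ for all $c$, the prediction error is at most a constant times*
$$n^{-\frac a{a+1}}+(np)^{-\frac a{2a+1}}+(nq)^{-\frac1{1+1/a+1/b}}+(npq)^{-\frac1{2+1/a+1/b}}.\tag{3.5}$$

*(ii) Under (A.1)–(A.3), if $m_c\ge\kappa n$ for all $c$, the second version of the estimator has error at most a constant times*
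$$n^{-\frac12}+(np)^{-\frac a{2a+1}}+(nq)^{-\frac b{2b+1}}+(npq)^{-\frac1{2+1/a+1/b}}.\tag{3.6}$$

*Under (D.2), both statements hold after adding $p^{-a}+q^{-b}$.*

**Remark 3.3.** Suppose that the windows are i.i.d. and that a subject is complete with positive probability. Then the condition in (i) fails with exponentially small probability. Since $\|\widehat\Theta\|\le L$, the corollary also holds unconditionally.

Both (3.5) and (3.6) are $\mathcal O(n^{-1/(2+1/a+1/b)})=o(n^{-1/4})$ for all $p$ and $q$. They are therefore smaller than (1.1) by a power of $n$, whatever $a_O$, $b_O$, $\eta_1$ and $\zeta_1$. In particular, (A.1) and twice continuously differentiable covariances give $\mathcal O(n^{-1/3})$ with $p=2$ and $q=1$.

On a grid, the exponent of $1/p$ is $a>1$, whereas it is below $1/2$ in (1.1). The improvement then holds as soon as $q\ge\sqrt p$. Theorem 4.1 shows that the term $q^{-b}$ cannot be removed under our assumptions.

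The first two terms of (3.5) have the form found by Yan and Yao (2026a) for complete windows. The response terms differ because our class is not a tensor product class. The contrast between the two designs parallels that of Cai and Yuan (2011) for the mean function.

**Remark 3.4.** Crambes et al. (2023) evaluate the error at a reconstructed new curve. Let $X^\circ_{new}$ be the best linear reconstruction of $X_{new}$ from a window or from its measurements. It is an orthogonal projection in $\mathbb L^2(\mathbb P)$, so its covariance is at most $\Gamma$. Hence Theorem 3.1 holds unchanged at $X^\circ_{new}$. For any estimated reconstruction $X^\star_{new}$, the bound $\|\widehat\Theta-\Theta\|\le2L$ gives
$$\mathbb E\|(\widehat\Theta-\Theta)X^\star_{new}\|^2\le C\rho_n+8L^2\,\mathbb E\|X^\star_{new}-X^\circ_{new}\|^2 .$$
The reconstruction error thus enters squared, while the first term of (1.1) is its unsquared order. We do not study this last term.

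## 4 Partially observed covariate and response: optimality

### 4.1 Lower bound

A subject *meets* a cell if the corresponding window intersects it. Replacing "covers" by "meets" in Section 3.1 defines $m_c^+$, $N_c^+$, $F^+$, $\lambda_*^+$ and $\rho_n^+$. Let $\mathcal R_n^*$ be the infimum over all estimators of the supremum of $\mathcal R$ over the models of Section 2 satisfying (A.1)–(A.4).

**Theorem 4.1.** *Under either design, for all $n\ge1$, $p\ge2$, $q\ge1$ and all windows,*
$$C^{-1}\rho_n^+\le\mathcal R_n^*\le C\rho_n .$$
*The lower bound already holds over Gaussian models. If every window is a union of cells, then $\rho_n^+=\rho_n$, and so $\mathcal R_n^*\asymp\rho_n$.*

This is a worst case statement for our class. The least favourable covariances depend on the sample sizes, and the least favourable $\epsilon$ may be rough.

### 4.2 Some particular patterns

**Corollary 4.2.** *Fix $\kappa>0$. Under (D.1), the minimax error has the orders given in Table 1, with constants that may depend on $\kappa$. The windows need not be unions of cells.*

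Table 1: Minimax prediction error for three kinds of windows.

| | Conditions | Order of $\mathcal R_n^*$ |
|---|---|---|
| (i) | $N_c\ge\kappa n$ for all $c$ | (3.5) |
| (ii) | $m_c\ge\kappa n$ and $\kappa N\le N_c\le N_c^+\le N$ for all $c$, with $0\le N\le n$; $p,q\ge n$ | $\min\{n^{-1/2},(nN^{a-1})^{-1/(a+1)}\}$ |
| (iii) | exactly $N\ge1$ covariate windows are complete; $N_c\ge\kappa N$ for all $c$; some two covariate cells are never both met by an incomplete window; $q\ge N$ | $N^{-a/(a+1)}+(Np)^{-a/(2a+1)}$ |

Case (i) does not require a single complete response. The imputation method of Crambes et al. (2023, Section 4), by contrast, is fitted on the complete responses.

In case (ii), the complete covariates do not change the rate until $N$ exceeds $\sqrt n$. Beyond that point, the incomplete ones improve the complete case rate $N^{-a/(a+1)}$ by the factor $(N/n)^{1/(a+1)}$.

Case (iii) applies, for instance, when the incomplete covariates are observed on intervals of length at most $1-2/M$. However numerous they are, such fragments cannot improve the minimax rate.

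## 5 Proofs

In Sections 5.1 and 5.2 we assume $\lambda\le1$. If $\lambda>1$, then $\mathcal R(0)\le C\le CA\rho_n$ and there is nothing to prove. In these two sections $C$ does not depend on $A$.

### 5.1 Preliminary lemmas

We drop the subject index. On covered cells, the conditional means of $x$, $x'$, $y$ given $(X,Y)$ agree with
$$\bar x=\mathcal AX,\qquad\bar x'=\mathcal A'X,\qquad\bar y=\mathcal BY .$$
Under (D.1), $\mathcal A=\mathcal A'=P_K$ and $\mathcal B=P_J$. Under (D.2), these operators are the least squares projections for the whole odd, even and response grids. They act cell by cell and do not depend on the windows. Given $(X,Y)$, the vectors $x$, $x'$, $y$ are independent.

**Lemma 5.1.** *Assume (A.1)–(A.3), and let $A$ be large enough given $A_0$. With a constant $C$ independent of $A_0$, for all $f\in E_K$,*
$$\mathbb E\langle\bar x-P_KX,f\rangle^2\le CK^{-a}\|f\|^2,\qquad\mathbb E\|\mathcal B\Theta X-P_J\Theta X\|^2\le CJ^{-b},\qquad\mathbb E\|\bar x\|^4+\mathbb E\|\bar y\|^4\le C .$$
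*Under (A.4), we also have $\mathbb E\langle\bar x,f\rangle^4\le L(\mathbb E\langle\bar x,f\rangle^2)^2$. The same statements hold for $\bar x'$.*

*Proof.* Only (D.2) needs an argument. Put $[f,g]=(2/p)\sum_{j\text{ odd}}f(j/p)g(j/p)$. For a polynomial $g$ of degree at most $\nu$ on an interval of length $1/K'$, the supremum and the total variation of $g^2$ are at most $CK'\int g^2$. The error bound for Riemann sums therefore gives
$$\big|[g,g]-\|g\|^2\big|\le C(K'/p)\|g\|^2,\qquad g\in E_{K'},\ K'\in\mathcal K.\tag{5.1}$$
The same holds for the other two grids.

Since $\lambda\ge A\max(p^{-a},q^{-b})$, the ratios $K/p$ and $J/q$ are as small as we wish when $A$ is large. The squared discrete norms on $E_K$ and $E_J$ are then within a factor $2$ of $\|\cdot\|^2$. Consequently, the fits are unique, $\|\mathcal Ag\|^2\le2[g,g]$, and $\|\mathcal Bg\|^2\le(2/q)\sum_jg(j/q)^2$. The third bound follows from (A.1). The second follows from (A.3), because $\mathcal B-P_J=\mathcal B(I-P_J)$.

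For the first bound, define $f^\circ\in E_K$ by $[g,f^\circ]=\langle g,f\rangle$ for all $g\in E_K$. Then $[f^\circ,f^\circ]\le2\|f\|^2$ and
$$\langle\bar x-P_KX,f\rangle=[X-P_KX,f^\circ].$$
For $K'\ge K$ in $\mathcal K$, inequality (5.1) shows that the form $[\cdot,f^\circ]$ is represented on $E_{2K'}$ by some $f_{K'}\in E_{2K'}$ with
$$\|f_{K'}\|^2\le C(1+K'/p)\|f\|^2\le C(K'/K)\|f\|^2 .$$
By mean square continuity, $P_{K'}X(t)\to X(t)$ in $\mathbb L^2(\mathbb P)$ for each $t$. Telescoping gives
$$[X-P_KX,f^\circ]=\sum_{K'\in\mathcal K,\,K'\ge K}\langle X,f_{K'}-P_{K'}f_{K'}\rangle .$$
By (A.2), the $\mathbb L^2(\mathbb P)$ norm of this sum is at most $C\|f\|\sum_{K'}K'^{-a/2}(K'/K)^{1/2}$. Since $a>1$, this is at most $CK^{-a/2}\|f\|$.

Finally, $\langle\bar x,f\rangle$ is an $\mathbb L^2(\mathbb P)$ limit of variables $\langle X,g\rangle$. It inherits (A.4) by Fatou's lemma. ∎

Let $\Gamma_K$ be the restriction of $P_K\Gamma P_K$ to $E_K$, and put $H_0=\Gamma_K+\lambda I$ and $\Sigma=\mathbb E\,\bar x\bar x'^\top$. We fix $A_0\ge1$ so that the first bound of Lemma 5.1 is at most $\lambda\|f\|^2/100$. The triangle and Cauchy–Schwarz inequalities then give
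$$\mathbb E\langle\bar x,f\rangle^2\le2\|f\|_{H_0}^2,\qquad|f^\top(\Sigma-\Gamma_K)f|\le\tfrac14\|f\|_{H_0}^2,\tag{5.2}$$
and the first inequality also holds for $\bar x'$.

For a random vector $\xi$, let $\mathcal V(\xi)$ be the $\mathbb L^2(\mathbb P)$ norm of $\mathbb E(\|\xi\|^2\mid X,Y)$. If $\xi$ and $\xi'$ are independent given $(X,Y)$, then
$$\mathbb E\|\xi\|^2\|\xi'\|^2\le\mathcal V(\xi)\mathcal V(\xi').\tag{5.3}$$

**Lemma 5.2.** *Assume (A.1)–(A.4). For covered cells $u$ and $c$, for $\|B\|\le L$, and for $r\in\mathcal K\cup\{0\}$ with $r\le K$,*
$$\mathcal V(z_c(B))\le Cw_c(\lambda),\qquad\mathcal V((I-P_r)x_u)\le C\{(1+r)^{1-a}+K/p\}.$$
*If the covariate window is complete, then for all $f\in E_K$,*
$$\mathcal V(\langle x,f\rangle)+\mathcal V(\langle x',f\rangle)\le C\lambda^{-1}(\lambda+1/p)\|f\|_{H_0}^2 .$$
*The first bound, and the second one with $r=0$, do not need (A.4).*

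*Proof.* Let $f\in E_K$ be supported in covered cells. The conditional variance of $\langle x,f\rangle$ is at most $(3/p)\int(X^2+L)f^2$ under (D.1), and at most $(2L/p)[f^\circ,f^\circ]$ under (D.2). In both cases, its $\mathbb L^2(\mathbb P)$ norm is at most $C\|f\|^2/p$. The same is true for $x'$, and for $y$ with $q$ in place of $p$.

Summing over coordinates, the conditional variances contribute at most $C\|B\|^2/p$ for $B^\top x'_c$, at most $CJ/q$ for $y_c$, and at most $CK/p$ for $(I-P_r)x_u$.

It remains to treat the conditional means. The fourth moment bounds of Lemma 5.1 settle the first claim and the case $r=0$. Its kurtosis bound and (5.2) settle the last claim. For $r>0$, apply the kurtosis bound coordinatewise, and then (A.2) to orthonormal bases of the spaces $E_{2K'}\ominus E_{K'}$. This gives
$$\big(\mathbb E\|(I-P_r)\bar x\|^4\big)^{1/2}\le C\,\mathbb E\|(I-P_r)\bar x\|^2\le C\sum_{K'\in\mathcal K,\,K'\ge r}K'^{1-a}+CK^{1-a}\le Cr^{1-a}.$$
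Restriction to $u$ commutes with $P_r$ and does not increase the norm. ∎

We next check that there are enough subjects. Write $h_c=h_c(\lambda)$, $w_c=w_c(\lambda)$ and
$$v_c=\big(h_c^{1-1/a}+\lambda^{-1/a}/p\big)/m_c .$$
Since $\lambda_*<1$, we have $F(\lambda_*)=1$, hence $F(\lambda)\le\lambda_*/\lambda\le1/A$. This means that $w_cv_c\le\lambda^2/A$. Using $\lambda\le h_c\le h_c^{1-1/a}$ and the definition of $r_c$, we obtain
$$m_c\ge\frac A\lambda\ \text{ always},\qquad m_c\ge\frac A{\lambda^2}\ \text{ if }r_c=0,\qquad N_c\ge\frac{A(\lambda+1/p)}{\lambda^2}\ \text{ if }r_c>0.\tag{5.4}$$
When $r_c>0$, we have $(\lambda+1/p)/N_c=h_c/m_c$ and $r_c\asymp h_c^{-1/a}$. When $r_c=0$, we have $v_c\ge1/m_c$. In both cases,
$$w_c\Big\{\frac{r_c(\lambda+1/p)}{N_c}+\frac{(1+r_c)^{1-a}+K/p}{m_c}\Big\}\le Cw_cv_c\le C\lambda^2,\tag{5.5}$$
where the first fraction is omitted if $r_c=0$.

Each set $\mathcal I$ used in (3.4) is a union of at most $4^M$ of the classes of Step 2. Every batch therefore contains at least $|\mathcal I|/(2G)-4^M$ of its members. By (5.4), $|\mathcal I|\ge AG/2$. For $A\ge2\cdot4^{M+1}$, every batch thus contains at least $|\mathcal I|/(4G)$ members of $\mathcal I$. Likewise, the pilot sample contains at least $|\mathcal I|/4$.

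**Lemma 5.3.** *Assume (A.1)–(A.4) and that some $r_c>0$. For $A$ large enough, $H_0/3\preceq H\preceq3H_0$ with probability at least $1-C\lambda$.*

*Proof.* Here $p\ge\lambda^{-1/a}$, so $K(\lambda+1/p)\le C$. By (5.4), for large $A$ the pilot groups are nonempty and have at least $N_c/(8Q)$ members each. Lemma 5.2, (5.3) and (5.4) give
$$\operatorname{Var}(f^\top\Sigma_jf)\le\frac{CK(\lambda+1/p)^2}{N_c\lambda^2}\|f\|_{H_0}^4\le\frac CA\|f\|_{H_0}^4 .$$
Let $\mathcal D_f$ be the set of matrices $S$ with $|f^\top(S-\Sigma)f|>\|f\|_{H_0}^2/4$. For large $A$, Chebyshev's inequality gives $\mathbb P(\Sigma_j\in\mathcal D_f)\le1/8$ for every $f$.

We use two classical facts.

- A family of $s\ge d$ polynomials of degree at most two in $d$ variables has at most $(16es/d)^d$ sign vectors. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
- For $Q$ i.i.d. observations and a class of sets with shatter coefficient $\mathsf s(Q)$, the empirical frequencies are uniformly within $\delta$ of the probabilities, except with probability at most $8\,\mathsf s(Q)e^{-Q\delta^2/32}$ (Devroye et al., 1996, Theorem 12.5).

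Put $d=\dim E_K$. Membership of a given matrix in $\mathcal D_f$ is determined by the signs of two quadratic polynomials in $f$. Hence $\mathsf s(Q)\le(32eQ/d)^d$. With $\delta=1/4$ and $Q=10^4d$, the exceptional probability is at most $8e^{-d}\le C\lambda$.

Outside this event, for every $f$, at most $3Q/8$ of the $\Sigma_j$ belong to $\mathcal D_f$. Hence $|\mu(f)-f^\top\Sigma f|\le\|f\|_{H_0}^2/4$, and (5.2) shows that $H_0$ satisfies (3.3). Any two solutions of (3.3) are within a factor $3$ of each other as quadratic forms. ∎

### 5.2 Proof of Theorem 3.1

The loss is bounded, because $\|\widehat\Theta\|\le L$. The exceptional event of Lemma 5.3 therefore contributes at most $C\lambda$. We condition on a pilot sample outside this event. Note that $H\preceq3H_0$ also holds when all the $r_c$ vanish.

*Mean of the gradient.* In (3.4), the factors multiplied by $T_c$ and by $I-T_c$ have the same expectation. Summing over $c$, for fixed $B$ we get
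$$g(B):=\mathbb E\widehat g_k(B)=\lambda B+\mathbb E\,\bar x(B^\top\bar x'-\bar y)^\top .$$
By (5.2) and duality, $\|\mathbb E\,\bar x\xi^\top\|_{H_0^{-1}}^2\le2\mathbb E\|\xi\|^2$ for any random vector $\xi$. Hence $\|g(B)\|_{H_0^{-1}}\le C$ on the ball $\{\|B\|\le L\}$.

Define $B_0$ by $B_0^\top f=P_J\Theta f$ for $f\in E_K$, so that $\|B_0\|\le L$. Since $\epsilon$ is centered and independent of $X$, we may replace $\bar y$ by $\mathcal B\Theta X$ in $g$. Moreover,
$$B_0^\top\bar x'-\mathcal B\Theta X=P_J\Theta(\bar x'-X)+(P_J-\mathcal B)\Theta X .$$
Lemma 5.1 and (A.2) give
$$\mathbb E\|\Theta(\bar x'-X)\|^2=\int\mathbb E\langle\bar x'-X,\theta(\cdot,s)\rangle^2ds\le CK^{-a}.$$
Together with the second bound of Lemma 5.1, this shows that $\|g(B_0)\|_{H_0^{-1}}\le C\sqrt\lambda$.

For $D=B-B_0$, we have $g(B)=(\Sigma+\lambda I)D+g(B_0)$. By (5.2) and $H\preceq3H_0$,
$$\langle D,g(B)\rangle\ge\tfrac34\|D\|_{H_0}^2-C\sqrt\lambda\|D\|_{H_0}\ge\tfrac14\|D\|_{H_0}^2+\tfrac1{12}\|D\|_H^2-C\lambda.\tag{5.6}$$

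*Second moment of the gradient.* The map $I-T_c$ vanishes on $E_{r_c}$ and is a contraction for $\|\cdot\|_{H^{-1}}$. Therefore
$$\|(I-T_c)x_u\|_{H^{-1}}^2\le\lambda^{-1}\|(I-P_{r_c})x_u\|^2 .$$
If $r_c>0$, let $(f_j)$ be an $H^{-1}$-orthonormal basis of $E_{r_c}$. Then
$$\|T_cx\|_{H^{-1}}^2=\sum_{j=1}^{(\nu+1)r_c}\langle x,H^{-1}f_j\rangle^2,\qquad\|H^{-1}f_j\|_{H_0}^2\le3 .$$
Formula (3.4) contains a bounded number of averages, each over at least $|\mathcal I|/(4G)$ independent subjects. By (5.3), Lemma 5.2 and (5.5), uniformly on the ball,
$$\mathbb E\|\widehat g_k(B)-g(B)\|_{H^{-1}}^2\le\frac{CG}\lambda\sum_cw_c\Big\{\frac{r_c(\lambda+1/p)}{N_c}+\frac{(1+r_c)^{1-a}+K/p}{m_c}\Big\}\le CG\lambda .$$
If some $r_c>0$, then $\|g(B)\|_{H^{-1}}^2\le C$ and $G\ge1/\lambda$. Otherwise $H^{-1}\preceq C\lambda^{-1}H_0^{-1}$, so $\|g(B)\|_{H^{-1}}^2\le C/\lambda$, and $G\ge1/\lambda^2$. In both cases,
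$$\mathbb E\|\widehat g_k(B)\|_{H^{-1}}^2\le CG\lambda.\tag{5.7}$$

*The recursion.* Put $\alpha_k=\mathbb E\|B_k-B_0\|_H^2$ and $\beta_k=\mathbb E\|B_k-B_0\|_{H_0}^2$. Batch $k$ is independent of $B_k$, and the projection does not increase the $H$-distance to $B_0$. So (5.6) and (5.7) yield
$$\alpha_{k+1}\le\frac{k-1}{k+1}\alpha_k-\frac6{k+1}\beta_k+\frac{C\lambda}{k+1}+\frac{CG\lambda}{(k+1)^2}.$$
Multiply by $k(k+1)$ and sum over $k\le G$. The terms in $\alpha_k$ telescope, leaving $\sum_kk\beta_k\le CG^2\lambda$. By convexity, $\mathbb E\|\widehat B-B_0\|_{H_0}^2\le C\lambda$. Finally, by (A.2) and (A.3),
$$\mathbb E\|(\widehat\Theta-\Theta)X_{new}\|^2\le2\mathbb E\|\widehat B-B_0\|_{H_0}^2+2\mathbb E\|P_J\Theta P_KX-\Theta X\|^2\le C\lambda=CA\rho_n .$$

If the $N_c$ are replaced by $0$, all the $r_c$ vanish. Lemma 5.3 is then not used, and Lemma 5.2 is used only in the cases that do not need (A.4). ∎

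### 5.3 Proof of Theorem 4.1

The upper bound is Theorem 3.1. For the lower bound, we build Gaussian models with $\mathcal N(0,1)$ measurement errors, satisfying (A.1)–(A.3) with some constant $C$ in place of $L$.

This is enough. Multiply $X$, $\theta$ and the covariate errors by a small constant $\delta$, and $\epsilon$ and the response errors by $\delta^2$. The resulting experiment is equivalent and satisfies (A.1)–(A.4), and its minimax error is multiplied by $\delta^4$. The letters $\lambda$, $r$ and $J$ are redefined below.

**Step 1: bumps.** Fix a nonzero smooth function with compact support in $(0,1)$. By *$r$ bumps in an interval* we mean its affine copies on $r$ equal subintervals, normalized in $\mathbb L^2$. All the intervals used have length at least $1/(2M)$. The $k$th derivative of a bump is thus bounded by $Cr^{k+1/2}$ for $k\le\nu+1$.

Let $\Pi$ be the orthogonal projection on the span of $r$ bumps in each of at most $M$ disjoint intervals. Polynomial approximation gives
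$$\|(I-P_K)\Pi\|_{op}\le C\min\{1,(r/K)^{\nu+1}\}\le C(r/K)^{a/2}.$$
This yields the first of two facts.

(a) A Gaussian combination of these bumps, whose coefficients have covariance at most $Cr^{-a}I$, satisfies (A.2) and has bounded pointwise variance.

(b) Let $\psi_1,\dots,\psi_J$ be $J$ bumps in an interval. If $\Theta X=\sum_j\zeta_j\psi_j$ with $\mathbb E\zeta_j^2\le J^{-b-1}$, then (A.3) holds.

For (b), Taylor's formula in $\mathbb L^2(\mathbb P)$ bounds the pointwise mean square error of $P_{J'}$ by $CJ^{-b}\min\{1,(J/J')^{2\nu+2}\}\le CJ'^{-b}$.

**Step 2: the grid terms.** Consider (D.2), and let $\xi\sim\mathcal N(0,1)$. Let $g_p$ be the normalized sum of $p$ bumps in $(0,1]$, which vanishes on the grid $\{j/p\}$.

The two models $X=p^{-a/2}\xi g_p$, $\theta(t,s)=\pm g_p(t)$, $\epsilon=0$ give the same law to the data. Their predictions differ by $4p^{-a}$ in mean square. Similarly, the two models $X\equiv\xi$, $\theta(t,s)=\pm q^{-b/2}g_q(s)$, $\epsilon=0$ give the same law to the data, and their predictions differ by $4q^{-b}$. By (a) and (b), $\mathcal R_n^*\ge C^{-1}\max(p^{-a},q^{-b})$.

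From now on $\lambda=\lambda_*^+$. Under (D.2) we may assume $\lambda\ge\max(p^{-a},q^{-b})$.

**Step 3: a family of models.** Choose a cell $c$ attaining the maximum in $F^+(\lambda)\ge1$, and a cell $u$ attaining the minimum in $m_c^+$. Write $m=m_c^+$, $N=N_c^+$ and $w=w_c(\lambda)$. Let $r$ be an integer with $1\le r\le\lambda^{-1/a}$, to be chosen later.

For each covariate cell $u'$, take $r$ bumps $\varphi_{u'1},\dots,\varphi_{u'r}$ in its right half. With independent variables $\eta_k,\xi,\xi'\sim\mathcal N(0,1)$ and $Z_{u'k}\sim\mathcal N(0,r^{-a})$, define
$$X^0=\sum_{k=1}^r\Big\{\sqrt\lambda\,\eta_k\varphi_{uk}+\sum_{u'\ne u}Z_{u'k}(\varphi_{u'k}-\varphi_{uk})\Big\},\qquad\Phi_k=\sum_{u'}\varphi_{u'k}.$$
Then $\langle X^0,\Phi_k\rangle=\sqrt\lambda\,\eta_k$. As in additive secret sharing, $\eta_k$ is masked as soon as one cell is missing.

Let $\psi_1,\dots,\psi_J$ be the orthonormal functions specified below. For $\omega\in\{-1,1\}^{r\times J}$, put
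$$\tau^2=\frac\lambda{rJ},\qquad\zeta_j=\tau\sum_k\omega_{kj}\eta_k,\qquad\theta^0_\omega(t,s)=\frac1{\sqrt{rJ}}\sum_{k,j}\omega_{kj}\Phi_k(t)\psi_j(s).$$
We have $\|\theta_\omega^0\|^2=M$ and $\mathbb E\zeta_j^2=\lambda/J$. There are three cases.

1. *$c$ is a covariate cell.* Take $J=1$, $\psi_1\equiv1$, and one bump $\chi$ in the left half of $c$. Let $X=X^0+(\xi-\zeta_1)\chi$, $\theta_\omega(t,s)=\theta_\omega^0(t,s)+\chi(t)$ and $\epsilon\equiv\xi'$. Then $\Theta_\omega X\equiv\xi$ and $Y\equiv\xi+\xi'$.

2. *$c$ is a response cell and $\lambda^{-1/b}\le q$.* Take $J=1$ and one bump $\psi_1$ in $c$. Let $X=X^0$, $\theta_\omega=\theta_\omega^0$ and $\epsilon=\xi'\psi_1$.

3. *$c$ is a response cell and $\lambda^{-1/b}>q$.* Take $J=\lfloor\lambda^{-1/b}\rfloor$ bumps $\psi_j$ in $c$. Let $X=X^0$, $\theta_\omega=\theta_\omega^0$ and $\epsilon=\sum_j\epsilon_j\psi_j$, where $(\epsilon_j)$ is independent of $X$ with law $\mathcal N(0,2\lambda I-\tau^2\omega^\top\omega)$. This is a covariance matrix because $\tau^2\omega^\top\omega\preceq\lambda I$.

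In case 3, the coefficients of $Y$ have law $\mathcal N(0,2\lambda I)$ for every $\omega$. Hence $\mathbb EY(s)^2\le C\lambda J\le C$, because $b\ge1$. Since $\lambda\le r^{-a}$ and $\lambda\le J^{-b}$, facts (a) and (b) give the remaining conditions in (A.1)–(A.3) in all three cases. For the term in $\chi$, use (a) with $r=1$.

**Step 4: reduction to sign recovery.** In all cases $\Theta_\omega X^0=\sum_j\zeta_j\psi_j$. For any fixed bounded operator $\Delta$, we have $\mathbb E\|\Delta X\|^2\ge\frac12\mathbb E\|\Delta X^0\|^2$. This is trivial in cases 2 and 3. In case 1 it follows from $\mathbb E\zeta_1^2\le1$ and
$$\mathbb E\|\Delta X\|^2=\mathbb E\|\Delta X^0-\zeta_1\Delta\chi\|^2+\|\Delta\chi\|^2 .$$

For an estimator $\widetilde\Theta$, let $\widetilde\beta_{kj}$ be the expectation of $\eta_k\langle\widetilde\Theta X^0,\psi_j\rangle$ over a new copy of $(\eta,Z)$. This is a statistic, because $X^0$ does not involve $\omega$. The random functions $\eta_k\psi_j$ are orthonormal, so Bessel's inequality gives
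$$\mathcal R(\widetilde\Theta)\ge\tfrac12\,\mathbb E\sum_{k,j}(\widetilde\beta_{kj}-\tau\omega_{kj})^2 .$$

Suppose that the Kullback–Leibler divergence between the laws of the data is at most $\gamma$ whenever two sign arrays differ in one entry. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then states that every estimator of $\omega$ makes, for some $\omega$, at least $rJe^{-\gamma}/4$ sign errors on average. Thus
$$\max_\omega\mathcal R(\widetilde\Theta)\ge\lambda e^{-\gamma}/8 .$$
It remains to choose $r$ so that $\gamma\le C$.

**Step 5: the divergence.** Let $\omega$ and $\omega'$ differ only at $(k,j)$. Fix a subject and condition on its measurement points. Let $\mathbf U$ collect its covariate measurements in the right halves of the cells, and let $\mathbf V$ collect all its other measurements. The covariance matrices $S_U$ and $S_V$ of these two vectors do not depend on $\omega$.

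The variables $(\eta,Z)$ explain at most two thirds of the variance of any linear form in $\mathbf V$. In case 1, this follows from
$$\operatorname{Var}\{\alpha(\xi-\zeta_1)+\beta(\xi+\xi')\}=\alpha^2\lambda+(\alpha+\beta)^2+\beta^2\ge\alpha^2(\lambda+\tfrac12),\tag{5.8}$$
where the explained part is $\alpha^2\lambda$. In cases 2 and 3, the proportion is at most one half by construction.

The covariance $\Omega_\omega$ of $(S_U^{-1/2}\mathbf U,S_V^{-1/2}\mathbf V)$ therefore has all its eigenvalues at least $1-\sqrt{2/3}$. The divergence for this subject is at most the symmetrized divergence, which is
$$\tfrac12\operatorname{tr}\{\Omega_{\omega'}^{-1}(\Omega_\omega-\Omega_{\omega'})\Omega_\omega^{-1}(\Omega_\omega-\Omega_{\omega'})\}\le C\|\Omega_\omega-\Omega_{\omega'}\|^2 .$$

The cross-covariance of $\mathbf U$ and $\mathbf V$ changes by $\pm2\tau\sqrt\lambda\,\boldsymbol\varphi\boldsymbol\psi^\top$. Here $\boldsymbol\varphi$ lists the values of $\varphi_{uk}$ at the points of $\mathbf U$. The vector $\boldsymbol\psi$ lists the values of $\chi$ at the covariate points in case 1, and those of $\psi_j$ at the response points in cases 2 and 3. Its other entries are zero. The divergence is thus at most
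$$C\tau^2\lambda\,(\boldsymbol\varphi^\top S_U^{-1}\boldsymbol\varphi)(\boldsymbol\psi^\top S_V^{-1}\boldsymbol\psi).\tag{5.9}$$
This vanishes unless the subject is one of the $m$ that meet both $u$ and $c$. If $m=0$, we take $r=1$ and the proof is complete.

We always have $S_U\succeq I+\sigma^2\boldsymbol\varphi\boldsymbol\varphi^\top$ with $\sigma^2=\lambda$. If the subject does not meet some cell $u'\ne u$, then $Z_{u'k}$ enters $\mathbf U$ only as $-Z_{u'k}\boldsymbol\varphi$, and we may take $\sigma^2=r^{-a}$. Moreover, $\mathbb E\|\boldsymbol\varphi\|^2\le p/\ell$ under (D.1), and $\|\boldsymbol\varphi\|^2\le C(p+r)\le Cp$ under (D.2). By Jensen's inequality,
$$\mathbb E\,\boldsymbol\varphi^\top S_U^{-1}\boldsymbol\varphi\le\mathbb E\frac{\|\boldsymbol\varphi\|^2}{1+\sigma^2\|\boldsymbol\varphi\|^2}\le\frac C{\sigma^2+1/p}.$$

In cases 1 and 2 we have $S_V\succeq\boldsymbol\psi\boldsymbol\psi^\top/2$, using (5.8) in case 1. The last factor of (5.9) is then at most $2$, while $J=1$ and $w\le2$. In case 3, that factor is at most $\|\boldsymbol\psi\|^2$, which is independent of the covariate points and has mean at most $Cq$, while $w\le4J/q$.

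Averaging (5.9) over the points and summing over the subjects, we may therefore take
$$\gamma=\frac{C\lambda^2}{wr}\Big\{\frac N{\lambda+1/p}+\frac m{r^{-a}+1/p}\Big\}.$$
Let $h=\min\{1,(\lambda+1/p)m/N\}$, so that $h\ge\max(\lambda,1/p)$. The expression in braces is at most $m\{1/h+\min(r^a,p)\}$. After division by $r$, it is at most $4mp\lambda^{1/a}$ for $r=\lfloor\lambda^{-1/a}\rfloor$, and at most $4mh^{1/a-1}$ for $r=\lfloor h^{-1/a}\rfloor$. Both choices are admissible, and the better one gives
$$\gamma\le\frac{Cm\lambda^2}{w\,(h^{1-1/a}+\lambda^{-1/a}/p)}=\frac C{F^+(\lambda)}\le C .\qquad∎$$

### 5.4 Proof of Corollaries 3.2 and 4.2

Since $\lambda F(\lambda)$ is nonincreasing, changing $F$ by a bounded factor changes $\lambda_*$ by a bounded factor. The same is true for $F^+$.

If $N_c\ge\kappa n$ for all $c$, then $h_c(\lambda)\asymp\lambda+1/p$. We also have
$$(\lambda+1/p)^{1-1/a}+\lambda^{-1/a}/p\asymp\lambda^{-1/a}(\lambda+1/p).$$
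Hence
$$F(\lambda)\asymp F^+(\lambda)\asymp\frac{\lambda^{-2-1/a}}n\Big(\lambda+\frac1p\Big)\Big(1+\frac{\lambda^{-1/b}}q\Big).\tag{5.10}$$
Setting each of the four monomials equal to one gives (3.5), and case (i) of Table 1.

If $m_c\ge\kappa n$ and the $N_c$ are replaced by $0$, then $F(\lambda)\asymp(1+\lambda^{-1/a}/p)(1+\lambda^{-1/b}/q)/(n\lambda^2)$. This gives (3.6).

In case (ii) of Table 1, the bound $h_c(\lambda)\ge\lambda$ shows that $\lambda_*$ and $\lambda_*^+$ are at least $1/n$. For $\lambda\ge1/n$, we have $1/p\le\lambda$ and $w_c(\lambda)\le2$, so
$$F(\lambda)\asymp F^+(\lambda)\asymp\frac{\min(1,\lambda n/N)^{1-1/a}}{n\lambda^2}.$$
The right side equals one at $\lambda=\min\{n^{-1/2},(nN^{a-1})^{-1/(a+1)}\}$.

In case (iii), let $c$ be one of the two distinguished cells. Then $m_c^+=N_c^+=N$, so $F^+(\lambda)\ge C^{-1}\lambda^{-2-1/a}(\lambda+1/p)/N$. This gives the lower bound. For the upper bound, keep only the $N$ subjects with a complete covariate window, and apply (5.10) with $N$ in place of $n$. Its last factor is at most $2$ for $\lambda\ge1/N$, because $q\ge N$ and $b\ge1$. ∎

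## References

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics 39*, 2330–2355.

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association 107*, 1201–1216.

Cesa-Bianchi, N., S. Shalev-Shwartz, and O. Shamir (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research 12*, 2857–2878.

Cheng, C., G. Cheng, and J. Duchi (2023). Collaboratively learning linear models with structured missing data. arXiv:2307.11947.

Crambes, C., C. Daayeb, A. Gannoun, and Y. Henchiri (2023). Prediction in function-on-function linear model with partially observed functional covariate and response. Preprint, July 11, 2023.

Crambes, C. and A. Mas (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli 19*, 2627–2651.

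Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Descary, M.-H. and V. M. Panaretos (2019). Recovering covariance from functional fragments. *Biometrika 106*, 145–160.

Devroye, L., L. Györfi, and G. Lugosi (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning 18*, 131–148.

Hazan, E. and T. Koren (2012). Linear regression with limited observation. arXiv:1206.4678.

Imaizumi, M. and K. Kato (2018). PCA-based estimation for functional linear regression with functional responses. *Journal of Multivariate Analysis 163*, 15–36.

Kneip, A. and D. Liebl (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics 48*, 1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *Journal of the Royal Statistical Society: Series B 77*, 777–801.

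Lacoste-Julien, S., M. Schmidt, and F. Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *Journal of Multivariate Analysis 140*, 395–402.

Risebrow, B. M. and T. B. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Sportisse, A., C. Boyer, A. Dieuleveut, and J. Josse (2020). Debiasing stochastic gradient descent to handle missing values. arXiv:2002.09338.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Yan, S. and F. Yao (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and F. Yao (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

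Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional linear regression analysis for longitudinal data. *The Annals of Statistics 33*, 2873–2903.
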